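# On Low-Dimensional Convex Surrogates and Label Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under low-noise conditions, quantiles yield convex calibrated surrogates whose dimension does not depend on the number of labels $n$. We ask whether this remains possible when each label is randomized with $\varepsilon$-differential privacy, and show that the threshold is $\varepsilon\asymp\ln\ln n$. To identify a label of probability at least $0.99$, a one-dimensional convex surrogate needs $\varepsilon=\ln n+O(1)$. In two dimensions $\varepsilon=\ln\ln n+O(1)$ suffices, and in every fixed dimension $\varepsilon=\Omega(\ln\ln n)$ is necessary, whatever the randomizer and the surrogate. We also construct private vectors of quantiles, which estimate all label probabilities to within $2/s$ using $3(s-1)$ dimensions and $\varepsilon=\ln\ln n+\ln s+O(1)$.

**Keywords:** Convex calibrated surrogates, property elicitation, quantiles, low-noise conditions, label differential privacy.

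## 1. Introduction

The number of real-valued functions that a convex surrogate must learn is a basic measure of its cost. It has been studied for exact calibration (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021) and for partial or approximate calibration (Nueve et al., 2024; Zhang, 2026). Agarwal and Agarwal (2015) showed that $s-1$ quantiles locate every label probability in an interval of width $2/s$, however many labels there are. This gives very low-dimensional surrogates under low-noise conditions. In this paper, we ask how much label privacy is compatible with such savings.

In label-private learning, each label is randomized before the learner sees it (Warner, 1965; Ghazi et al., 2021). Linear properties are easy to adapt to this setting, since an invertible randomizer can be undone in expectation (Natarajan et al., 2013; van Rooyen and Williamson, 2015). The same correction applied to a quantile scoring rule generally destroys convexity. The lower bounds cited above do not say whether some other convex surrogate works. They examine one level set of the surrogate at a time, and a single linear constraint already certifies that a label is dominant. Private medians are known to have a *sample complexity* that grows with the domain (Bun et al., 2015), but the obstruction studied here persists with unlimited data.

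We determine the order of the least possible privacy parameter in every fixed dimension (Section 3). It is $\ln n$ in dimension one and $\ln\ln n$ in each higher dimension. The upper bound places a binary search tree on a convex polygon, and extends to vectors of quantiles (Section 4). The lower bound covers all randomizers and all convex surrogates, with no assumption on smoothness or conditioning (Section 5). In particular, at any fixed privacy level, no bounded dimension suffices for all $n$, even when one label is almost certain.

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $\Delta_n$ be the probability simplex, with vertices $\mathbf e_y$. Inequalities and absolute values of vectors are coordinatewise, and an unmarked norm is the sup norm. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Throughout, $C=e^\varepsilon$, $L=\lceil\log_2 n\rceil$ and $n\ge3$.

## 2. Preliminaries and Background

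Section 2.1 describes surrogates for randomized labels, and Section 2.2 describes the randomizers.

### 2.1. Calibrated Surrogates for Randomized Labels

A *randomizer* assigns to each label $y\in[n]$ a distribution $Q_y$ on a measurable space $\mathcal S$. The learner sees $S\sim Q_Y$ in place of $Y$. A $d$-dimensional *convex surrogate* is a function $\psi:\mathcal S\times\mathbb R^d\to\mathbb R_+$ that is convex in its second argument and has finite means $\bar\psi_y(\mathbf u)=\mathbf E_{S\sim Q_y}[\psi(S,\mathbf u)]$. Put

$$F_{\mathbf p}(\mathbf u)=\sum_y p_y\bar\psi_y(\mathbf u),\qquad H(\mathbf p)=\inf_{\mathbf u}F_{\mathbf p}(\mathbf u).$$

For a target loss $\ell$, let $\mathrm{Opt}(\ell,\mathbf p)$ be the set of optimal predictions when the *true* label has distribution $\mathbf p$. A pair $(\psi,\mathrm{pred})$ is *$\ell$-calibrated* over $\mathcal P\subseteq\Delta_n$ if

$$\inf\{F_{\mathbf p}(\mathbf u):\mathrm{pred}(\mathbf u)\notin\mathrm{Opt}(\ell,\mathbf p)\}>H(\mathbf p)\qquad\forall\mathbf p\in\mathcal P.$$

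When $S=Y$, this is the usual definition.

### 2.2. Private Randomizers

A randomizer is *$\varepsilon$-private* if $Q_{y'}\le CQ_y$ for all $y,y'$. Integrating $\psi$ against the nonnegative measures $CQ_y-Q_{y'}$ and averaging shows that

$$CF_{\mathbf p}-F_{\mathbf q}\ \text{ is convex}\qquad\forall\mathbf p,\mathbf q\in\Delta_n.\tag{1}$$

Thus all labels have comparable curvature. In optimization this condition is known as relative smoothness (Bauschke et al., 2017).

Our constructions use *unary encoding* (Duchi et al., 2013; Erlingsson et al., 2014). It flips each bit of $\mathbf e_y$ independently with probability $1/(1+\sqrt C)$. Viewing the output as a set $S\subseteq[n]$, we have $Q_y(S)=b(S)\,C^{\mathbf 1(y\in S)}$ with $b(S)>0$, so this randomizer is $\varepsilon$-private. The following observation is the staircase decomposition of Kairouz et al. (2016).

**Lemma 1 (Nonnegative unbiased estimates)** *Under unary encoding with $C>1$, every $\mathbf w\in\mathbb R^n$ can be written as $w_y=\mathbf E_{S\sim Q_y}[\hat w(S)]$. If $\mathbf w>0$ and $\max_yw_y\le C\min_yw_y$, then one can take $\hat w\ge0$.*

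**Proof** In the second case, a positive multiple of $\mathbf w$ lies in $[1,C]^n$. The vertices of this cube are positive multiples of the vectors $(Q_y(S))_{y\in[n]}$. Every $\mathbf w\in\mathbb R^n$ is a difference of two vectors covered by this case. ■

## 3. The Privacy Threshold

For $\beta\in(0,\frac12)$, let $\mathcal P_y=\{\mathbf p\in\Delta_n:p_y\ge1-\beta\}$. Without privacy, the one-dimensional scoring rule for the median is calibrated for the 0-1 loss over $\bigcup_y\mathcal P_y$, for every $n$.

**Definition 2 (Privacy threshold)** *Let $\varepsilon_\beta(n,d)$ be the infimum of all $\varepsilon$ for which some $\varepsilon$-private randomizer admits a $d$-dimensional convex surrogate that is calibrated for the 0-1 loss over $\bigcup_y\mathcal P_y$.*

**Theorem 3 (Privacy threshold in every fixed dimension)** *There is an absolute constant $A$ such that, for every $\beta\in(0,\frac12)$:*

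*(i) $\varepsilon_\beta(n,1)=\ln n+O_\beta(1)$.*

*(ii) For all $d\ge2$,*
$$\frac{\ln\ln n}{Ad^5}-\ln\frac1\beta\ \le\ \varepsilon_\beta(n,d)\ \le\ \ln\lceil\log_2n\rceil+\ln\frac{230}{1-2\beta}.$$

The lower bounds use only a weak consequence of calibration. Say that $\psi$ *$\beta$-separates the labels* if $F_{\mathbf p}$ and $F_{\mathbf q}$ have no common minimizing sequence whenever $\mathbf p\in\mathcal P_y$, $\mathbf q\in\mathcal P_{y'}$ and $y\ne y'$. We first reduce to well-behaved mean losses.

**Lemma 4 (Regularization)** *Suppose that $\psi$ $\beta$-separates the labels and that (1) holds. Then the functions $\bar\psi_y$ can be replaced by smooth, strongly convex functions on $\mathbb R^d$ for which (1) still holds and the sets $\Gamma(\mathcal P_y)$ are pairwise disjoint, where $\Gamma(\mathbf p)=\operatorname{argmin}F_{\mathbf p}$.*

**Proof** Separation is equivalent to

$$H\big(\tfrac{\mathbf p+\mathbf q}2\big)>\tfrac12\big(H(\mathbf p)+H(\mathbf q)\big)\qquad\forall\mathbf p\in\mathcal P_y,\ \mathbf q\in\mathcal P_{y'},\ y\neq y'.$$

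The function $H$ is upper semicontinuous, being an infimum of linear functions. It is lower semicontinuous, being a finite concave function on a simplex (Rockafellar, 1970, Theorem 10.2). By compactness, the displayed inequality holds with a uniform gap.

Convolve each $\bar\psi_y$ with a fixed symmetric mollifier scaled to radius $1/m$, and add $\|\mathbf u\|_2^2/m$. This preserves (1). The new functions decrease to $\bar\psi_y$ as $m\to\infty$, so their minimum risks decrease to $H$. By Dini's theorem the convergence is uniform, and so the inequality persists for large $m$. ■

**Proof of Theorem 3(i)** For the upper bound, let $Q_y$ give probability $C/(C+n-1)$ to $y$ and $1/(C+n-1)$ to each other label. If $C\ge n/(1-2\beta)$ and $\mathbf p\in\mathcal P_y$, then $\mathbf P(S=y)>\frac12$. Hence $|u-S|$, with rounding, is calibrated.

For the lower bound, apply Lemma 4. The sets $\Gamma(\mathcal P_y)$ are disjoint compact intervals. Number the labels so that these intervals increase. For $y<n$, choose a point between intervals $y$ and $y+1$, and let $g^y_j$ be the derivative of $\bar\psi_j$ there. Put $\kappa=\beta/(1-\beta)$. For $j\le y<j'$, the locations of the minimizers for mixtures of $j$ and $j'$ give

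$$g^y_j>0>g^y_{j'},\qquad\kappa<g^y_j/|g^y_{j'}|<1/\kappa.$$

For $y\le n-2$, the derivative of $\bar\psi_{y+1}$ therefore rises by at least $\kappa g_1^y$ between the $y$-th and $(y+1)$-th points. By (1), $g_1^{y+1}\ge(1+\kappa/C)g_1^y$. On the other hand,

$$g_1^{n-1}<|g_n^{n-1}|/\kappa\le|g_n^1|/\kappa<g_1^1/\kappa^2.$$

Thus $(1+\kappa/C)^{n-2}<\kappa^{-2}$, which gives $n<2+(4C/\kappa)\ln(1/\kappa)$. ■

## 4. Calibrated Surrogates via Private Quantiles

On a line, the curvature needed to isolate each of the $n$ labels accumulates. In two or three dimensions, we can arrange for it to accumulate only along a path of length $L$ in a binary tree (Section 4.1). This gives the upper bound in Theorem 3(ii) (Section 4.2) and private vectors of quantiles (Section 4.3).

### 4.1. A Search Tree on a Polygon

Write $\mathbf u=(x,h_+,h_-)\in\mathbb R^3$. For a sign $b$ and a slope $\sigma$, define $\Lambda_b^\sigma(\mathbf u)=\sigma x-h_b$. The next lemma gives the basic construction (see Appendix A for a proof).

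**Lemma 5 (Private tree losses)** *Let $\alpha\in(0,1)$, $\gamma\in(0,\frac1{10}]$, $c\in[0,1)$ and $\frac2{1+c}<a\le3$. Use unary encoding with $C\ge23L/\gamma$. There are points $\mathbf u_y=(\sigma_y,g_+(y),g_-(y))$, with $g_+=g_-$ if $c=0$, and convex piecewise linear functions $\psi^\circ(S,\cdot):\mathbb R^3\to\mathbb R$, such that:*

*(a) $\Lambda_b^{\sigma_y}(\mathbf u_y)>\Lambda_b^{\sigma_y}(\mathbf u_{y'})$ for both signs $b$ and all $y'\ne y$.*

*(b) Near $\mathbf u_y$, the mean $\bar\psi^\circ_j$ equals a constant plus $I_+(j,y)\Lambda_+^{\sigma_y}+I_-(j,y)\Lambda_-^{\sigma_y}$, where*
$$\big|I_+(j,y)-a\mathbf 1(j<y)+\alpha\big|\le\gamma,\qquad\big|I_-(j,y)-a\mathbf 1(j>y)+1-\alpha\big|\le\gamma.$$

To obtain a surrogate, let $\Pi_b=\operatorname{conv}\{(\sigma_y,g_b(y)):y\in[n]\}+\{0\}\times[0,1]$ and set

$$\psi(S,\mathbf u)=\psi^\circ(S,\mathbf u)+M\sum_{b}\operatorname{dist}\big((x,h_b),\Pi_b\big)+M.\tag{2}$$

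Take $M$ large enough that $\psi$ is nonnegative and coercive, and that $M$ exceeds the Lipschitz constants of all the functions $I_b(j,y)\Lambda_b^{\sigma_y}$. Put $I_b(\mathbf p,y)=\sum_jp_jI_b(j,y)$. Near $\mathbf u_y$, we then have

$$F_{\mathbf p}(\mathbf u)=\text{const}+\sum_b\Big[I_b(\mathbf p,y)\Lambda_b^{\sigma_y}(\mathbf u)+M\operatorname{dist}\big((x,h_b),\Pi_b\big)\Big].\tag{3}$$

If $I_b(\mathbf p,y)<0$, then by (a) the $b$-th bracket, as a function of $(x,h_b)$, has the unique minimizer $(\sigma_y,g_b(y))$. If $I_b(\mathbf p,y)>0$, then increasing $h_b$ from $\mathbf u_y$ decreases $F_{\mathbf p}$.

### 4.2. Dominant Labels in Two Dimensions

**Proof of the upper bound in Theorem 3(ii)** Take $c=0$, $\alpha=\frac12$, $\gamma=(1-2\beta)/10$ and $a=2+\gamma$, so that $C\ge230L/(1-2\beta)$ suffices. Restrict (2) to the plane $h_+=h_-$, which contains every $\mathbf u_y$. The two brackets in (3) merge into one. For $\mathbf p\in\mathcal P_y$, its coefficient is

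$$I_+(\mathbf p,y)+I_-(\mathbf p,y)\le(2+\gamma)\beta-1+2\gamma<0.$$

So $\mathbf u_y$ is a strict local minimizer, and hence the unique minimizer, of the coercive convex function $F_{\mathbf p}$. Predicting the label of the nearest point $\mathbf u_y$ is therefore calibrated. For $d>2$, add unused coordinates. ■

### 4.3. Low-Noise Calibration Using Private Vectors of Quantiles

The following is a private counterpart of Lemma 8 of Agarwal and Agarwal (2015).

**Theorem 6 (Private interval estimates for probabilities)** *Let $s\ge2$, and use unary encoding with $e^\varepsilon\ge138\,s\lceil\log_2n\rceil$. There are a convex surrogate on $\mathbb R^{3(s-1)}$ and functions $N_y:\mathbb R^{3(s-1)}\to\mathbb Z_+$ with the following property. For every $\mathbf p\in\Delta_n$ there is $\delta>0$ such that*
$$F_{\mathbf p}(\mathbf u)<H(\mathbf p)+\delta\ \implies\ \Big|\frac{N_y(\mathbf u)}s-p_y\Big|<\frac2s\quad\forall y\in[n].$$

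**Proof** Take $\gamma=1/(6s)$, $a=1+\gamma$, and $c$ close enough to 1. For a fixed level $\alpha$, Lemma 5(b) and (3) give two implications:

- If $\mathbf P(Y<y)+3\gamma\le\alpha\le\mathbf P(Y\le y)-3\gamma$, then both $I_b(\mathbf p,y)$ are negative, so $\mathbf u_y$ is the unique minimizer.
- If $\alpha\le\mathbf P(Y<y)-3\gamma$ or $\alpha\ge\mathbf P(Y\le y)+3\gamma$, then one of them is positive, so $\mathbf u_y$ is not a minimizer.

The distributions in the second case form a compact set, so their minimizers form a closed set. Choose a closed ball $U_{y,\alpha}$ around $\mathbf u_y$ that avoids this set.

Now sum the surrogates for $\alpha=i/s$, $i\in[s-1]$. Each acts on its own block $\mathbf u^{(i)}\in\mathbb R^3$, and all use the same message $S$. Let $N_y(\mathbf u)$ count the $i$ with $\mathbf u^{(i)}\in U_{y,i/s}$.

By coercivity, when $\delta$ is small each block is close to its set of minimizers. The counted indices then include all integers in $[s\mathbf P(Y<y)+\frac12,\ s\mathbf P(Y\le y)-\frac12]$, and they all lie in $(s\mathbf P(Y<y)-\frac12,\ s\mathbf P(Y\le y)+\frac12)$. Hence $sp_y-2<N_y(\mathbf u)<sp_y+2$. ■

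**Example 1 (0-1 loss under a probability gap)** *Suppose that the largest label probability exceeds the others by at least $4/s$. Predicting $\operatorname{argmax}_yN_y(\mathbf u)$ is then calibrated for the 0-1 loss. For the gap $2/\lceil\log_2n\rceil$ considered by Agarwal and Agarwal (2015), this retains their dimension $O(\log n)$ with $\varepsilon=2\ln\ln n+O(1)$.*

**Example 2 (Classification with a reject option)** *Suppose that rejection costs $\frac12$ and that $|p_y-\frac12|\ge2/s$ for all $y$. It is then calibrated to predict $y$ when $N_y(\mathbf u)>s/2$, and to reject when there is no such $y$.*

These results concern calibration only. The constructions use widely separated scales, and we make no claim about their sample efficiency.

## 5. Lower Bound in Every Fixed Dimension

We first show that any large collection of distributions contains a near-tie between two reports (Section 5.1). We then turn $d+1$ successive near-ties into exact constraints, which is one more than a $d$-dimensional surrogate can support (Section 5.2).

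Throughout this section and Appendices B and C, the functions $\bar\psi_y$ are smooth and strongly convex, and satisfy (1). The definitions of $F_{\mathbf p}$, $H$ and $\Gamma$ extend to all nonzero $\mathbf p\ge0$, and $\Gamma$ is continuous and invariant under scaling. Write $\bar{\boldsymbol\psi}=(\bar\psi_1,\dots,\bar\psi_n)$. For a loss vector $\mathbf z\in\operatorname{conv}\bar{\boldsymbol\psi}(\mathbb R^d)$, define the *regret*

$$R(\mathbf p,\mathbf z)=\mathbf p^\top\mathbf z-H(\mathbf p)\ge0.$$

If $\mathbf p,\mathbf q\in\Delta_n$ have the same minimizer, then the convex function $CF_{\mathbf p}-F_{\mathbf q}$ has zero gradient there. Since regret is affine in $\mathbf z$, this gives

$$\Gamma(\mathbf p)=\Gamma(\mathbf q)\ \implies\ R(\mathbf q,\mathbf z)\le C\,R(\mathbf p,\mathbf z).\tag{4}$$

### 5.1. Near-Ties Are Unavoidable

**Theorem 7 (Near-ties)** *For $\eta\in(0,\frac12]$ there is an integer $N_0\ge3$, with $\ln N_0\le(C/\eta)^{O(d^3)}$, for which the following holds. Among any $N_0$ distributions $\mathbf p_a$ with distinct optimal loss vectors $\mathbf z_a=\bar{\boldsymbol\psi}(\Gamma(\mathbf p_a))$, there are distinct $a,b,c$ with*
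$$R(\mathbf p_c,\mathbf z_a)+R(\mathbf p_c,\mathbf z_b)\le\eta\|\mathbf z_a-\mathbf z_b\|.$$

The bound does not depend on $n$. The proof, in Appendix B, has two parts. If there are no near-ties, the loss vectors form a doubling metric space, so they contain a chain of about $\ln N_0$ separated scales. Each sufficiently long stretch of this chain then uses up a fixed amount of a bounded supply of curvature.

### 5.2. From Near-Ties to a Bound on the Number of Labels

**Theorem 8 (Number of labels separable under privacy)** *If a $d$-dimensional convex surrogate $\beta$-separates $n$ labels under an $\varepsilon$-private randomizer, then*
$$\ln n\le(e^\varepsilon/\beta)^{Ad^5},$$
*where $A$ is an absolute constant.*

See Appendix C for a proof. Taking logarithms gives the lower bound in Theorem 3(ii).

**Example 3 (Other low-noise problems)** *For fixed $s\ge5$, calibration in either Example 1 or Example 2 implies $\frac1{10}$-separation. The order $\ln\ln n$ in Theorem 6 is therefore necessary in every fixed dimension. Similarly, consistency for the $\alpha$-quantile implies $\beta$-separation for $\beta<\min(\alpha,1-\alpha)$. Restricting to finite label sets shows that no private randomizer on $[0,1]$, with any finite $\varepsilon$, admits a finite-dimensional convex surrogate that is consistent for the median. This holds even for distributions with an atom of mass $0.99$.*

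For fixed $\varepsilon$ and $\beta$, Theorem 8 gives $d=\Omega((\ln\ln n)^{1/5})$. We have not determined the optimal dependence on $d$.

## References

Arpit Agarwal and Shivani Agarwal. On consistent surrogate risk minimization and property elicitation. In *Conference on Learning Theory*, 2015.

Baruch Awerbuch and Robert Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

Heinz H. Bauschke, Jérôme Bolte, and Marc Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Mathematics of Operations Research*, 42, 2017.

Mark Bun, Kobbi Nissim, Uri Stemmer, and Salil Vadhan. Differentially private release and learning of threshold functions. In *Foundations of Computer Science*, 2015.

John C. Duchi, Michael I. Jordan, and Martin J. Wainwright. Local privacy and minimax bounds: Sharp rates for probability estimation. In *Advances in Neural Information Processing Systems*, 2013.

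Úlfar Erlingsson, Vasyl Pihur, and Aleksandra Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. In *ACM Conference on Computer and Communications Security*, 2014.

Jessie Finocchiaro, Rafael Frongillo, and Bo Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

Badih Ghazi, Noah Golowich, Ravi Kumar, Pasin Manurangsi, and Chiyuan Zhang. Deep learning with label differential privacy. In *Advances in Neural Information Processing Systems*, 2021.

Peter Kairouz, Sewoong Oh, and Pramod Viswanath. Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research*, 17, 2016.

Nagarajan Natarajan, Inderjit S. Dhillon, Pradeep Ravikumar, and Ambuj Tewari. Learning with noisy labels. In *Advances in Neural Information Processing Systems*, 2013.

Enrique Nueve, Bo Waggoner, Dhamma Kimpara, and Jessie Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

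Harish G. Ramaswamy and Shivani Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Brendan van Rooyen and Robert C. Williamson. Learning in the presence of corruption. arXiv:1504.00091, 2015.

Stanley L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60, 1965.

Mingyuan Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

## Appendix A. Proof of Lemma 5

**Proof** Identify the labels, in order, with distinct strings in $\{-1,1\}^L$ ordered lexicographically. A *node* is a nonempty string of length at most $L$, and $j|k$ is the prefix of $j$ of length $k$. Put $\eta=\gamma/(5L)$. We will choose $D$ large and then $\rho>0$ small. Implied constants do not depend on $\rho$. For strings $v$ and labels $y$, define

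$$\sigma_v=\sum_{k\le|v|}v_k\rho^k,\qquad g_b(y)=\tfrac12\sigma_y^2-bc\sum_{k\le L}y_k\rho^{2k}.$$

**Step 1: Two hinges for each node.** Suppose that $y$ and $y'$ first differ at position $k$, after a common prefix $w$. Then $\sigma_y-\sigma_{y'}$ has sign $y_k$, and

$$\Lambda_b^\sigma(\mathbf u_y)-\Lambda_b^\sigma(\mathbf u_{y'})=(\sigma_y-\sigma_{y'})\big(\sigma-\sigma_w+bc\rho^k+O(\rho^{k+1})\big).\tag{5}$$

For $\sigma=\sigma_y$, the second factor is $\rho^k(y_k+bc+O(\rho))$. This has sign $y_k$ because $c<1$, which proves (a).

For a node $v$ of length $k$ with last entry $b$, define

$$\Lambda_v^{\rm in}=\Lambda_b^{\sigma_v-(2/a)b\rho^k},\qquad\Lambda_v^{\rm out}=\Lambda_b^{\sigma_v+Db\rho^k}.$$

Suppose that $y$ extends $v$ and $y'$ does not. If they first differ at a position $l<k$, then for both functionals the second factor in (5) is $\rho^l(y_l+bc+O(\rho))$. If they first differ at $k$, it is $b\rho^k(1+c-2/a+O(\rho))$ or $b\rho^k(1+c+D+O(\rho))$. In every case, (5) is positive.

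So each of these two functionals has a threshold $t$ for which the hinge $(\Lambda-t)_+$ is positive near the points $\mathbf u_y$ with $y$ extending $v$, and zero near all the other points $\mathbf u_y$.

**Step 2: The weights.** The mean loss of label $j$ will be a linear term plus a weighted sum of all the hinges. At node $v$, the weights have the form

$$w^{\rm in}=\eta+\tfrac a2\,\xi_+,\qquad w^{\rm out}=\tfrac1D\big(\tfrac{2\eta}a+\xi_-\big),\qquad\xi=\xi(j,v).\tag{6}$$

When $\xi=0$, we have $w^{\rm in}\Lambda_v^{\rm in}+w^{\rm out}\Lambda_v^{\rm out}=\eta'\Lambda_b^{\sigma_v}$, where $\eta'=\eta+2\eta/(aD)$. Set $\xi(j,v)=0$ for all prefixes $v$ of $j$, and take the linear term to be

$$G_{j,\emptyset}=-\alpha\Lambda_+^{\sigma_j}-(1-\alpha)\Lambda_-^{\sigma_j}-\eta'\sum_{k=1}^L\Lambda_{j_k}^{\sigma_{j|k}}.$$

Let $G_{j,v}$ be $G_{j,\emptyset}$ plus the weighted functionals of all nodes that are prefixes of $v$. By Step 1, the mean loss of $j$ near $\mathbf u_y$ is $G_{j,y}$ plus a constant. In particular, (b) holds exactly for $j=y$.

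For a functional $G=mx-I_+h_+-I_-h_-$, call $I_++I_-$ its *mass* and $m-(I_++I_-)\sigma$ its *moment about $\sigma$*. The moment vanishes exactly when $G=I_+\Lambda_+^\sigma+I_-\Lambda_-^\sigma$.

For the remaining nodes, we work down the tree and choose $\xi(j,v)$ so that $G_{j,v}$ has zero moment about $\sigma_v$. Let $v$ have parent $w$, length $k$ and last entry $b$. Its two weighted functionals have total moment $-b\rho^k\xi$ about $\sigma_v$. So we set

$$\xi(j,v)=b\rho^{-k}\cdot(\text{moment of }G_{j,w}\text{ about }\sigma_v).$$

**Step 3: Estimates.** Let $y$ first differ from $j$ at position $k$, and put $b=y_k$. The functional $-G_{j,y|(k-1)}$ is a positive combination of functionals $\Lambda_\pm^\sigma$. Its total weight is $W=1+(L-k+1)\eta'$, and all the slopes involved are $\sigma_{y|k}-2b\rho^k+O(\rho^{k+1})$. Hence

$$\xi(j,y|k)=2W+O(\rho).$$

This level therefore adds $\eta'+aW+O(\rho)$ to $I_b$. The mass becomes $(a-1)W+\eta'+O(\rho)$, which is positive. At each later level $l$, the parent has zero moment about its own slope and some positive mass $I$. So $\xi=-I$, and the level adds $\eta'+I/D$ to $I_{y_l}$.

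Let $\rho\to0$ and then $D\to\infty$. In the limit, every $|\xi|$ is at most $2+3L\eta<3$. Also, $I_+(j,y)$ and $I_-(j,y)$ differ from the values in (b) by at most $(a+1)L\eta\le\frac45\gamma$. Here we use that $b=+1$ exactly when $j<y$. So for suitable $D$ and $\rho$, (b) holds and $|\xi|\le3$ throughout.

**Step 4: Privacy.** By (6), the weights that any two labels give to a fixed hinge have ratio at most

$$1+\frac{3a}{2\eta}\le\frac{23L}\gamma\le C.$$

By Lemma 1, each hinge weight has a nonnegative unbiased estimate from $S$, and each coefficient of $G_{j,\emptyset}$ has an unbiased estimate. Substituting these estimates gives a convex function $\psi^\circ(S,\cdot)$ with the required means. ■

## Appendix B. Proof of Theorem 7

We use the standard volume bound: for $t\le1$, the unit ball of a normed space of dimension at most $D$ can be split into at most $(5/t)^D$ sets of diameter at most $t$. We also need a lemma about sequences of vectors.

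**Lemma 9 (Recurrence in a sequence of vectors)** *Let $\theta\in(0,1)$, $B=(N+1)\lceil5(9/\theta)^{D+1}\rceil^D$ and $T=B^{D+1}$. For $\omega_1,\dots,\omega_T\in\mathbb R^D$, define*
$$\|w\|_{(t)}=\min\Big\{\|\mathbf a\|_1:w=\sum_{s\le t}a_s\omega_s\Big\},$$
*with $\min\emptyset=\infty$. Then there are indices $t_0<t_1\le r_1<t_2\le r_2<\dots<t_N\le r_N$ such that $\|\omega_{t_i}-\omega_{t_0}\|_{(r_i)}\le\theta$ for all $i\in[N]$.*

**Proof** Suppose not. Put $\sigma_k=(\theta/9)^k$. For $k=0,\dots,D+1$, we construct an interval $[l,r]$ of $B^{D+1-k}$ indices and vectors $w_1,\dots,w_k$ such that

$$\|w_i\|_{(l)}\le2,\qquad\Big\|\sum_ia_iw_i\Big\|_{(r)}\ge\sigma_k\|\mathbf a\|_1\quad\forall\mathbf a\in\mathbb R^k.$$

For $k=D+1$ this gives $D+1$ independent vectors in $\mathbb R^D$, a contradiction.

Start with $[1,T]$. Given stage $k\le D$, split $[l,r]$ into $B$ equal subintervals. By the volume bound, $N+1$ of them have first indices $t_0<\dots<t_N$ whose vectors are pairwise within $\theta\sigma_k/4$ in $\|\cdot\|_{(r)}$. By our supposition, one of these subintervals $[t_i,r']$, with $i\ge1$, has $\|w\|_{(r')}>\theta$ for $w=\omega_{t_i}-\omega_{t_0}$. Take it as the new interval, and put $w_{k+1}=w$.

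The norms $\|\cdot\|_{(t)}$ are nonincreasing in $t$, so the first condition holds. For the second, let $h=\|\sum_{j\le k}a_jw_j+bw\|_{(r')}$. Then

$$\sigma_k\|\mathbf a\|_1\le h+\tfrac14\theta\sigma_k|b|,\qquad\theta|b|\le h+2\|\mathbf a\|_1.$$

These give $|b|\le6h/(\theta\sigma_k)$ and $\|\mathbf a\|_1\le5h/(2\sigma_k)$. Hence $h\ge\sigma_{k+1}(\|\mathbf a\|_1+|b|)$. ■

**Proof (of Theorem 7)** Write $\mathbf u_a=\Gamma(\mathbf p_a)$ and $R_{ab}=R(\mathbf p_a,\mathbf z_b)$, so that $0\le R_{ab}\le\|\mathbf z_a-\mathbf z_b\|$. Suppose that

$$R_{ca}+R_{cb}>\eta\|\mathbf z_a-\mathbf z_b\|\qquad\text{for all distinct }a,b,c.\tag{7}$$

Put $\tau=\eta/(28C^2)$, and let $N$ be the least even integer greater than $8C^2/\eta$. Let $T$ be given by Lemma 9 with $D=d+1$ and $\theta=\tau/N$. Then $T=(C/\eta)^{O(d^3)}$.

**Step 1: Doubling.** Consider a subset of the $\mathbf z_a$ of diameter $m>0$. On this subset, define the Bregman divergences

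$$B_{ab}=\bar\psi_1(\mathbf u_b)-\bar\psi_1(\mathbf u_a)-\nabla\bar\psi_1(\mathbf u_a)^\top(\mathbf u_b-\mathbf u_a).$$

The corresponding divergence of $F_{\mathbf p_a}$ is $R_{ab}$. So (1) gives $R_{ab}/C\le B_{ab}\le CR_{ab}\le Cm$.

The rows of $(B_{ab})$ lie in a space of dimension at most $d+2$. Split them into at most $(20C^2/\eta)^{d+2}$ classes of diameter at most $\eta m/(4C)$. If $c$ and $a$ are in the same class, then $R_{ca}\le C(B_{ca}-B_{aa})\le\eta m/4$. By (7), the loss vectors in a class with at least three members have diameter at most $m/2$.

Split the smaller classes into singletons. We have then partitioned the subset into at most $K=2(20C^2/\eta)^{d+2}$ parts of diameter at most $m/2$.

**Step 2: A chain of scales.** Let $g=1+\lceil\log_2(1/\tau)\rceil$ and $N_0=\lfloor K^{gT}\rfloor+1$. This satisfies the stated bound. Repeatedly passing to the largest part gives nested sets $A_0\supseteq\dots\supseteq A_{gT}$, each with at least two points and at most half the previous diameter.

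Fix $\mathbf z_*\in A_{gT}$. For each $t\in[T]$, choose a point of $A_{gt}$ farthest from $\mathbf z_*$, and rename its index $t$. Its distance $m_t=\|\mathbf z_t-\mathbf z_*\|$ is at least half the diameter of $A_{gt}$. Hence $0<m_{t+1}\le\tau m_t$. For $s<t$, (7) gives

$$\mathbf p_t^\top(\mathbf z_s-\mathbf z_*)=R_{ts}-R_{t*}>\eta m_s-2m_t\ge\eta m_s/2.$$

**Step 3: Perspectives.** For $\mathbf p\in\Delta_n$ and $\lambda>0$, define

$$P_{\mathbf p}(\mathbf v,\lambda)=\lambda\big(F_{\mathbf p}(\mathbf v/\lambda)-\mathbf p^\top\mathbf z_*\big).$$

This function is positively homogeneous and subadditive. Put $\omega_t=(\mathbf u_t,1)/m_t$. Then $|P_{\mathbf p}(\omega_t)|\le1$ for all $\mathbf p\in\Delta_n$, and

$$P_{\mathbf p_*}\ge0,\qquad P_{\mathbf p_t}(\mathbf v,\lambda)\ge-\lambda m_t,\qquad P_{\mathbf p_t}(\omega_t)\le0,\qquad P_{\mathbf p_t}(\omega_s)\ge\frac\eta2\quad(s<t).\tag{8}$$

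Write $\Omega\preceq\Omega'$ if $\Omega'=\Omega+\sum_tb_t\omega_t$ for some $\mathbf b\ge0$ with $\|\mathbf b\|_1\le\tau$. In this case, the defect

$$P_{\mathbf p}(\Omega)+\sum_tb_tP_{\mathbf p}(\omega_t)-P_{\mathbf p}(\Omega')$$

is nonnegative. By (1), it changes by a factor of at most $C$ as $\mathbf p$ varies. The sum in the middle has absolute value at most $\tau$. So for all $\mathbf p,\mathbf q\in\Delta_n$,

$$\Omega\preceq\Omega'\ \implies\ P_{\mathbf q}(\Omega)-P_{\mathbf q}(\Omega')\ge\frac{P_{\mathbf p}(\Omega)-P_{\mathbf p}(\Omega')}C-2\tau.\tag{9}$$

**Step 4: Exhausting the curvature.** Apply Lemma 9 and separate the positive and negative coefficients. This gives

$$\omega_{t_0}+\kappa_i=\omega_{t_i}+\kappa_i',$$

where $\kappa_i$ and $\kappa_i'$ are nonnegative combinations of $\omega_1,\dots,\omega_{r_i}$, each of weight at most $\tau/N$. Put $\Omega_i=\omega_{t_0}+\kappa_1+\dots+\kappa_i$. For $j\le i$, we have both $\omega_{t_j}\preceq\Omega_i$ and $\Omega_j\preceq\Omega_i$.

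Abbreviate $P_i=P_{\mathbf p_{t_i}}$, and let $1\le i<N$. By (8) and subadditivity, $P_{i+1}(\omega_{t_i})\ge\eta/2$ and $P_{i+1}(\Omega_{i+1})\le\tau$. Apply (9) to $\omega_{t_i}\preceq\Omega_{i+1}$ and use $P_i(\omega_{t_i})\le0$ to get

$$P_i(\Omega_{i+1})\le-\frac\eta{2C}+3\tau.$$

On the other hand, $\Omega_{i-1}$ is a nonnegative combination, of weight at most 2, of vectors $\omega_s$ with $s<t_i$. Its last coordinate is therefore at most $2\tau/m_{t_i}$, and (8) gives $P_i(\Omega_{i-1})\ge-2\tau$. Applying (9) to $\Omega_{i-1}\preceq\Omega_{i+1}$ now yields

$$P_{\mathbf p_*}(\Omega_{i-1})-P_{\mathbf p_*}(\Omega_{i+1})\ge\frac\eta{2C^2}-7\tau=\frac\eta{4C^2}.$$

Summing over odd $i$ gives $P_{\mathbf p_*}(\Omega_0)-P_{\mathbf p_*}(\Omega_N)>1$. This contradicts $P_{\mathbf p_*}(\Omega_0)\le1$ and $P_{\mathbf p_*}\ge0$. ■

## Appendix C. Proof of Theorem 8

**Proof** Apply Lemma 4, and define

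$$\theta=\frac\beta{2d+4},\qquad\delta_k=\Big(\frac\theta{6d}\Big)^{k+1},\qquad\eta_k=\big(12\cdot3^{d+1}C\big)^{k-d-1}\,\delta_{d+1}.$$

Let $N_0$ be given by Theorem 7 with $\eta=\eta_0$. Since $1/\eta_0\le(C/\beta)^{O(d^2)}$, it suffices to show that $n<N_0^{3d+1}$. Suppose otherwise.

The idea is to perturb many dominant-label distributions so that their optimal loss vectors agree in more and more coordinates. Step 1 provides the room needed to keep these perturbations inside the simplex.

**Step 1: Flexible distributions.** Call $\mathbf p\in\Delta_n$ *$\delta$-flexible* if for each label $c$ there is $\mathbf q^c\in\Delta_n$ with $\Gamma(\mathbf q^c)=\Gamma(\mathbf p)$ and $\mathbf q^c\ge\delta\mathbf e_c$.

Let $\mathcal G(\mathbf u)$ be the set of $\boldsymbol\pi\in\Delta_n$ such that every $\nabla\bar\psi_c(\mathbf u)$ can be written as $\sum_ja_j\nabla\bar\psi_j(\mathbf u)$ with $|\mathbf a|\le d\boldsymbol\pi$. This correspondence has convex values and a closed graph. Its values are nonempty: take the uniform distribution on a maximum-volume basis among the gradients, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). If all the gradients vanish, any $\boldsymbol\pi$ will do. We claim that

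$$\boldsymbol\pi\in\mathcal G(\Gamma(\mathbf p))\ \text{ and }\ \mathbf p\ge2d\delta_k\boldsymbol\pi\quad\implies\quad\mathbf p\text{ is }\delta_k\text{-flexible}.\tag{10}$$

Indeed, $\mathbf p+2\delta_k(\mathbf e_c-\mathbf a)$ is at least $2\delta_k\mathbf e_c$, has total mass at most 2, and has minimizer $\Gamma(\mathbf p)$. Normalizing it gives $\mathbf q^c$.

**Step 2: The induction.** At stage $k$, we maintain $k$ pairs $\mathbf z^{i,\pm}\in\operatorname{conv}\bar{\boldsymbol\psi}(\mathbb R^d)$ and labels $c_1,\dots,c_k$. Let $\bar{\mathbf z}^i$ be the midpoint of the $i$-th pair, and put $m_i=\|\mathbf z^{i,+}-\mathbf z^{i,-}\|$ and $\mu_i=\bar z^i_{c_i}$. We require:

- **(A)** $m_i>0$, $z^{i,\pm}_{c_i}=\mu_i\pm m_i/2$, and $z^{i,\pm}_{c_j}=\mu_j$ for $j<i$.
- **(B)** $\|\mathbf z^{i+1,\pm}-\bar{\mathbf z}^i\|\le m_i/4$ for $i<k$.

By (A), the $c_i$ are distinct. By (B), $m_{i+1}\le m_i/2$. Summing a geometric series gives

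$$|z^{i,\pm}_{c_j}-\mu_j|\le\|\mathbf z^{i,\pm}-\bar{\mathbf z}^j\|\le m_i\qquad(j>i).\tag{11}$$

We also maintain a set $\mathcal Y_k$ of at least $n/N_0^{3k}$ labels. Each $y\in\mathcal Y_k$ has a distribution $\mathbf p^y$ such that:

- **(C)** $\mathbf p^y$ is $\delta_k$-flexible and $p^y_y\ge1-2(k+1)\theta$.
- **(D)** $\bar\psi_{c_i}(\Gamma(\mathbf p^y))=\mu_i$ and $R(\mathbf p^y,\mathbf z^{i,\pm})\le\eta_km_i$ for all $i\le k$.

For stage 0, take $\mathcal Y_0=[n]$. For each $y$, Kakutani's fixed point theorem gives $\boldsymbol\pi$ with $\boldsymbol\pi\in\mathcal G(\Gamma(\mathbf p^y))$, where $\mathbf p^y=(1-\theta)\mathbf e_y+\theta\boldsymbol\pi$. Then (10) gives (C).

Steps 3 and 4 pass from stage $k\le d$ to stage $k+1$.

**Step 3: A new pair.** By (C), $\mathbf p^y\in\mathcal P_y$. So by separation, the vectors $\mathbf z_y=\bar{\boldsymbol\psi}(\Gamma(\mathbf p^y))$ are distinct.

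We have $|\mathcal Y_k|\ge N_0$, and every $N_0$-subset of $\mathcal Y_k$ contains a triple as in Theorem 7. Such triples therefore make up a fraction at least $1/(N_0(N_0-1)(N_0-2))$ of all ordered triples of distinct labels. Hence there are $a\ne b$ and a set $\mathcal Y_{k+1}\subseteq\mathcal Y_k$ of size at least $|\mathcal Y_k|/N_0^3$ such that

$$R(\mathbf p^y,\mathbf z_a)+R(\mathbf p^y,\mathbf z_b)\le\eta_0\|\mathbf z_a-\mathbf z_b\|\qquad\forall y\in\mathcal Y_{k+1}.$$

If $k=0$, or if both $\mathbf z_a$ and $\mathbf z_b$ lie within $m_k/4$ of $\bar{\mathbf z}^k$, take them as the new pair.

Otherwise, let $\mathbf z_a$ be the one farther from $\bar{\mathbf z}^k$, so that $R(\mathbf p^y,\mathbf z_a)\le2\eta_0\|\mathbf z_a-\bar{\mathbf z}^k\|$. Take as the new pair $\bar{\mathbf z}^k$ and the point at distance $m_k/4$ from it on the segment to $\mathbf z_a$. Regret is affine in $\mathbf z$, so both points have regret at most $(4\eta_k+2\eta_0)m_{k+1}$.

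In either case, let $c_{k+1}$ be a coordinate at which the two points differ most, and name them $\mathbf z^{k+1,\pm}$ accordingly. Then (A) and (B) hold, and

$$R(\mathbf p^y,\mathbf z^{i,\pm})\le6\eta_km_i\qquad\forall i\le k+1,\ y\in\mathcal Y_{k+1}.\tag{12}$$

**Step 4: Making the agreement exact.** Fix $y\in\mathcal Y_{k+1}$, and let the $\mathbf q^c$ witness the flexibility of $\mathbf p^y$. For $\boldsymbol\pi\in\Delta_n$ and $\mathbf w$ in $\mathcal W=\{\mathbf w\in\mathbb R^{k+1}:\|\mathbf w\|_1\le\delta_{k+1}\}$, put

$$\mathbf p(\boldsymbol\pi,\mathbf w)=(1-\theta)\mathbf p^y+\frac\theta2\sum_c\pi_c\mathbf q^c+\frac\theta{2(k+1)}\sum_i\mathbf q^{c_i}+\sum_iw_i\mathbf e_{c_i}.$$

The last two terms have a nonnegative sum, because $\delta_{k+1}\le\theta\delta_k/(2(k+1))$. Therefore

$$\mathbf p(\boldsymbol\pi,\mathbf w)\ge(1-\theta)\mathbf p^y+\tfrac12\theta\delta_k\boldsymbol\pi,\tag{13}$$

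and the total mass of this vector lies in $[1-\theta,1+\theta]$.

Consider the function $J_{\boldsymbol\pi}(\mathbf w)=H(\mathbf p(\boldsymbol\pi,\mathbf w))-\sum_iw_i\mu_i$. It is concave in $\mathbf w$ and jointly continuous. We show that its maximizers over $\mathcal W$ are interior points.

The distribution $\mathbf p(\boldsymbol\pi,\mathbf 0)$ has the same minimizer as $\mathbf p^y$. By (4) and (12), its regret at $\mathbf z^{i,\pm}$ is at most $\eta'm_i$, where $\eta'=6C\eta_k$. If $J_{\boldsymbol\pi}(\mathbf w)\ge J_{\boldsymbol\pi}(\mathbf 0)$, then (A) and (11) give

$$0\le R(\mathbf p(\boldsymbol\pi,\mathbf w),\mathbf z^{i,\pm})\le\eta'm_i+\sum_jw_j(z^{i,\pm}_{c_j}-\mu_j)\le m_i\Big(\eta'\pm\frac{w_i}2+\sum_{j>i}|w_j|\Big).\tag{14}$$

So $|w_i|\le2(\eta'+\sum_{j>i}|w_j|)$. Backward induction on $i$ gives

$$\eta'+\|\mathbf w\|_1\le3^{d+1}\eta'=\tfrac12\eta_{k+1}<\delta_{k+1}.\tag{15}$$

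Thus every maximizer is interior. By the envelope theorem, each maximizer satisfies $\bar\psi_{c_i}(\Gamma(\mathbf p(\boldsymbol\pi,\mathbf w)))=\mu_i$ for all $i\le k+1$.

Now apply Kakutani's theorem on $\Delta_n\times\mathcal W$ to the correspondence

$$(\boldsymbol\pi,\mathbf w)\ \mapsto\ \mathcal G\big(\Gamma(\mathbf p(\boldsymbol\pi,\mathbf w))\big)\times\operatorname{argmax}_{\mathcal W}J_{\boldsymbol\pi}.$$

At a fixed point, normalize $\mathbf p(\boldsymbol\pi,\mathbf w)$ and take it as the new $\mathbf p^y$. By (13), the new distribution is at least $2d\delta_{k+1}\boldsymbol\pi$, and its mass on $y$ has fallen by at most $2\theta$. So (10) gives (C). Normalization at most doubles regrets, so (14) and (15) give (D). This completes stage $k+1$.

**Step 5: Too many constraints.** Consider Step 4 with $k=d$, for any $y$ in the nonempty set $\mathcal Y_{d+1}$. Let $(\boldsymbol\pi,\mathbf w)$ be the fixed point, and put $\mathbf u=\Gamma(\mathbf p(\boldsymbol\pi,\mathbf w))$. The $d+1$ gradients $\nabla\bar\psi_{c_i}(\mathbf u)$ lie in $\mathbb R^d$. So there is $\mathbf w'\ne\mathbf 0$ with $\sum_iw_i'\nabla\bar\psi_{c_i}(\mathbf u)=\mathbf 0$.

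As long as $\mathbf w+t\mathbf w'$ stays in $\mathcal W$, the point $\mathbf u$ remains the minimizer for $\mathbf p(\boldsymbol\pi,\mathbf w+t\mathbf w')$. This is the level-set argument of Agarwal and Agarwal (2015, Theorem 9) and Ramaswamy and Agarwal (2016). Since $\bar\psi_{c_i}(\mathbf u)=\mu_i$ for all $i$, the function $J_{\boldsymbol\pi}$ is constant along this segment. It therefore has a maximizer on the boundary of $\mathcal W$, which contradicts (15).

Hence $n<N_0^{3d+1}$, and so $\ln n\le(C/\beta)^{O(d^5)}$. ■
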